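# Online Aggregation of Infinitely Many Probability Forecasts: Minimax Regret and Majorizing Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies prediction with expert advice under the Continuous Ranked Probability Score (CRPS) when the experts form a compact metric space and close experts issue close forecasts. We determine the minimax regret, up to universal constant factors, for every such space, every time horizon and every bound on the spread of the experts' forecasts. The answer is expressed by a majorizing measure, which also serves as the initial weights. For point forecasts and ensembles of a fixed size, a time-independent regret bound exists if and only if Talagrand's functional $\gamma_1$ of the space is finite. This includes all bounded finite-dimensional pools and some nonparametric ones. The bound is attained by a multiscale aggregating algorithm whose learning rates grow as the scale decreases. For linear point forecasts we give a second algorithm, based on perturbed least absolute deviations, whose regret never exceeds three times the Gaussian width of the parameter set.

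## 1 Introduction

A probability forecast of a real outcome $y\in[a,b]$ is a distribution function $F$. A standard measure of its quality is

$$
\mathrm{CRPS}(F,y)=\int_a^b\big(F(u)-1_{u\ge y}\big)^2du
$$

(Matheson and Winkler, 1976). For a point forecast this is the absolute error, so point, ensemble and continuous forecasts can be compared on one scale.

V'yugin and Trunov (2021) proved that CRPS is mixable. Consequently, the aggregating algorithm (AA) of Vovk (1998) has regret at most $\frac{b-a}{2}\ln N$ against $N$ experts, however long the game lasts. They remark that the choice of initial weights becomes a non-trivial problem for infinitely many experts. This case arises as soon as a forecasting model has a continuous parameter.

Mixability has been established for other integral losses by Korotin et al. (2021). It has been applied to linear point predictors by Dzhamtyrova and Kalnishkan (2019) and to mixtures of weather forecasts by Dhanuka et al. (2026). For infinite pools, however, the standard analysis of AA loses its independence of time. It gives regret of order $n\ln T$ for an $n$-dimensional pool and $T^{p/(p+1)}$ for a pool of metric entropy $\varepsilon^{-p}$.

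We solve the problem for an arbitrary compact metric space of experts. Let $D$ be its diameter, and let each expert's forecast be supported on some interval of length $\sigma$. For initial weights $\mu$, put $h(\theta,\varepsilon)=-\ln\mu(B(\theta,\varepsilon))$, where $B(\theta,\varepsilon)$ is the closed ball. We prove that the minimax regret in $T$ steps is within universal constant factors of

$$
\Gamma_T=\inf_{\mu,\ 0<\tau\le D}\ \sup_\theta\left\{\sigma h(\theta,\tau)+\int_\tau^D h(\theta,\varepsilon)\,d\varepsilon+\int_0^\tau\min\Big(T,\sqrt{Th(\theta,\varepsilon)}\Big)d\varepsilon\right\}.\tag{1}
$$

The first term is the AA term, with the spread $\sigma$ in place of the range $b-a$. The last is a chaining term of the usual kind. The middle term reflects a property of CRPS that mixability does not capture: choosing among sharp forecasts at distance $\varepsilon$ costs only about $\varepsilon$ per bit.

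For point forecasts the first term vanishes. The bound $n\ln T$ then improves to $n$, and $T^{p/(p+1)}$ improves to a constant for $p<1$ and to $T^{1-1/p}$ for $p>1$. A learner restricted to point forecasts has regret of order $\sqrt T$ already against two experts.

Chaining has been used in online prediction by Cesa-Bianchi and Lugosi (1999), Rakhlin and Sridharan (2014), Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). Block et al. (2021) use majorizing measures. These bounds integrate the square root of the entropy and carry a factor $\sqrt T$. Integrals of the entropy itself, and trees with summed gaps, appear in *noiseless* online regression (Doron-Arad et al., 2026; Attias et al., 2023). Here the outcomes are arbitrary. For finitely many binary experts, Neu and Zhivotovskiy (2020) showed that giving the learner a hedging action yields time-independent regret. Their bound for infinite classes is logarithmic in $T$.

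Section 3 presents the multiscale algorithm. Nested exponential weights are known (see Martin et al., 2022). The new step is a martingale inequality showing that the gain from averaging forecasts pays for all scales at once. Section 4 proves (1), using the partitioning method of Talagrand (1996) for the lower bound. Section 5 treats linear experts.

## 2 Preliminaries

The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 2.1 Online learning

The experts form a compact metric space $(E,d)$ of diameter $0<D\le b-a$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions on $[a,b]$ refer to Lebesgue measure. Thus $\|F-G\|_1$ is the Wasserstein distance between two forecasts.

Fix an integer $m\ge1$ and a number $0\le\sigma\le b-a$. A distribution function $F$ is **$(m,\sigma)$-sharp** if the set of $u$ at which $mF(u)$ is not an integer has measure at most $\sigma$. The main cases are:

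- for $m=1$, distributions supported on an interval of length $\sigma$, which are point forecasts if $\sigma=0$ and arbitrary forecasts if $\sigma=b-a$;
- for $\sigma=0$, ensembles of $m$ equally weighted members.

**Protocol 1**

---

**FOR** $t=1,\dots,T$

1. Nature announces $(m,\sigma)$-sharp forecasts $F_{\theta,t}$, $\theta\in E$, such that $\|F_{\theta,t}-F_{\theta',t}\|_1\le d(\theta,\theta')$.
2. The learner announces any distribution function $F_t$.
3. Nature announces $y_t\in[a,b]$. The learner loses $\mathrm{CRPS}(F_t,y_t)$, and expert $\theta$ loses $\ell_t(\theta)=\mathrm{CRPS}(F_{\theta,t},y_t)$.

**ENDFOR**

---

Let $H_T$ and $L_T(\theta)$ be the accumulated losses of the learner and of expert $\theta$. The minimax regret $R_T$ is the infimum, over the learner's strategies, of the worst-case value of $H_T-\min_\theta L_T(\theta)$. The game of V'yugin and Trunov corresponds to $N$ points at mutual distance $b-a$, with $m=1$ and $\sigma=b-a$.

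Initial weights are Borel probability measures on $E$ of full support. Since

$$
|\mathrm{CRPS}(F,y)-\mathrm{CRPS}(G,y)|\le2\|F-G\|_1,\tag{2}
$$

each $\ell_t$ is 2-Lipschitz.

### 2.2 Exponential weights

We need the following standard fact. A proof is given in Section A.1.

**Lemma 1.** *Let $\pi$ be a probability measure on a set of actions. Suppose that at each of $T$ steps the losses of the actions lie in an interval of length $w$. There is an online rule for weighting the actions with the following property. For every set $B$ with $\pi(B)>0$, its accumulated mean loss exceeds the supremum of the accumulated losses over $B$ by at most*

$$
Cw\min\Big(T,\sqrt{T\,(1-\ln\pi(B))}\Big).
$$

### 2.3 Weighted averages of sharp forecasts

Define

$$
\psi(x)=\frac{x^2}{m|x|+4\sigma},\qquad\psi(0)=0.
$$

This function is even and convex. In particular, it increases with $|x|$, and $\psi(x/2)\le\psi(x)/2$.

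**Lemma 2.** *Let $\Theta$ be a random expert, $\bar F=\mathbb EF_{\Theta,t}$ and $z=\mathbb E\ell_t(\Theta)$. Then*

$$
\mathrm{CRPS}(\bar F,y_t)\le z-\tfrac14\,\mathbb E\,\psi(\ell_t(\Theta)-z).
$$

*Proof.* Let $\Theta'$ be an independent copy of $\Theta$. Expanding the square gives

$$
\mathrm{CRPS}(\bar F,y_t)=z-\tfrac12\,\mathbb E\|F_{\Theta,t}-F_{\Theta',t}\|_2^2 .
$$

Take sharp $F,G$ and put $\delta=\|F-G\|_1$. Outside a set of measure $2\sigma$, the value $|F-G|$ is either zero or at least $1/m$. So $F\ne G$ on a set of measure at most $m\delta+2\sigma$. The Cauchy–Schwarz inequality gives

$$
\|F-G\|_2^2\ge\frac{\delta^2}{m\delta+2\sigma}=\tfrac12\psi(2\delta).
$$

By (2), the subtracted term is at least $\frac14\mathbb E\psi(\ell_t(\Theta)-\ell_t(\Theta'))$. Jensen's inequality in $\Theta'$ completes the proof. $\Box$

## 3 Multiscale aggregating algorithm

Fix initial weights $\mu$ and a point $\theta_0\in E$. Define radii and learning rates by

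$$
r_k=2^{-k}D,\qquad\eta_k=\frac1{416\,(4mr_k+\sigma)} .
$$

Let $\pi_k(\xi,\cdot)$ be $\mu$ conditioned on $B(\xi,2r_k)$.

The weight of an expert is defined through a random walk with decreasing steps. After $K$ steps the walk makes a final move according to a probability kernel $Q_t(\xi,\cdot)$ supported on $B(\xi,4r_K)$. This kernel may depend on the past. By default it stays at $\xi$.

**Algorithm 1 (depth $K$)**

---

Put $U_{k,0}\equiv0$ for $0\le k\le K$.

**FOR** $t=1,2,\dots$

1. Receive the forecasts $F_{\theta,t}$.
2. Let $\Theta_0=\theta_0,\Theta_1,\dots,\Theta_K$ be the Markov chain with transitions
$$P_{k,t}(\xi,d\zeta)\propto e^{-\eta_kU_{k+1,t-1}(\zeta)}\,\pi_k(\xi,d\zeta),$$
and let $\Theta$ have conditional law $Q_t(\Theta_K,\cdot)$. Output $F_t=\mathbb EF_{\Theta,t}$.
3. Receive $y_t$ and put $U_{K,t}(\xi)=U_{K,t-1}(\xi)+\int\ell_t(\zeta)\,Q_t(\xi,d\zeta)$.
4. For $k=K-1,\dots,0$, put
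$$U_{k,t}(\xi)=-\frac1{\eta_k}\ln\int e^{-\eta_kU_{k+1,t}(\zeta)}\,\pi_k(\xi,d\zeta).\tag{3}$$

**ENDFOR**

---

The forecast $F_t$ is a deterministic weighted average of the experts' forecasts.

The depth may also be infinite. With the default kernel, increasing the depth from $K$ to $K+1$ changes $U_{K,t}$ by at most $4tr_K$. The map (3) does not increase uniform distances. Hence each $U_{k,t}$ converges uniformly as $K\to\infty$, and the limits satisfy (3). The corresponding infinite chain is a Cauchy sequence, and we take $\Theta$ to be its limit.

**Theorem 1.** *Algorithm 1 of infinite depth satisfies, for all $T$, all $\theta\in E$ and all $0<\tau\le D$,*

$$
H_T-L_T(\theta)\le C\left(\sigma h(\theta,\tau)+m\int_\tau^Dh(\theta,\varepsilon)\,d\varepsilon+\tau T\right).
$$

*In particular, for $\sigma=0$ and all $T$,*

$$
H_T-L_T(\theta)\le Cm\int_0^D\ln\frac1{\mu(B(\theta,\varepsilon))}\,d\varepsilon .
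$$

The proof rests on the following inequality, whose constant does not depend on the number of scales.

**Lemma 3.** *Put $w_k=16r_k$. Let $X_0,\dots,X_K$ be adapted to a filtration $(\mathcal F_k)$, with $X_0$ constant, and write $\mathbb E_k$ for conditional expectation. Suppose that for each $k$ the values $X_k,\dots,X_K$ lie in an interval of length $w_k$, and that*

$$
X_k=-\frac1{\eta_k}\ln\mathbb E_ke^{-\eta_kX_{k+1}}\qquad(k<K).
$$

*Then $\mathbb EX_K-X_0\le\frac14\mathbb E\psi(X_K-z)$ for every real $z$.*

*Proof.* By translation, assume $z=0$. Note that $\eta_k=c_0/(mw_k+4\sigma)$ with $c_0=1/104$. So $\eta_k$ is increasing and $\eta_kw_k\le c_0$.

Let $\Delta_k=X_{k+1}-X_k$. Then $|\Delta_k|\le w_k$ and $\mathbb E_ke^{-\eta_k\Delta_k}=1$. Since $1-x\le e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$
0\le\mathbb E_k\Delta_k\le\eta_k\mathbb E_k\Delta_k^2.\tag{4}
$$

It is therefore enough to bound $\mathbb E\sum_k\eta_k\Delta_k^2$.

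Let $\kappa$ be the first $k<K$ with $|X_k|\ge2w_k$, and let $\kappa=K$ if there is none. Since $|X_K-X_\kappa|\le w_\kappa$, we always have $|X_\kappa|\le2|X_K|$. If $\kappa<K$, we also have $|X_K|\ge w_\kappa$, and then

$$
\sum_{\kappa\le k<K}\eta_k\Delta_k^2\le c_0\sum_{k\ge\kappa}\psi(w_k)\le2c_0\psi(w_\kappa)\le2c_0\psi(X_K).\tag{5}
$$

On the event $k<\kappa$ we have $|X_k|<2w_k$, so (4) gives

$$
\mathbb E_k\big[X_{k+1}^2-X_k^2\big]=\mathbb E_k\Delta_k^2+2X_k\mathbb E_k\Delta_k\ge(1-4c_0)\,\mathbb E_k\Delta_k^2\ge\tfrac12\mathbb E_k\Delta_k^2 .
$$

Multiply by $\eta_k$ and sum by parts, using that $\eta_k$ increases:

$$
\mathbb E\sum_{k<\kappa}\eta_k\Delta_k^2\le2\,\mathbb E\sum_{k<\kappa}\eta_k\big(X_{k+1}^2-X_k^2\big)\le2\,\mathbb E\big[\eta_{\kappa-1}X_\kappa^2\,1_{\kappa\ge1}\big].
$$

If $\kappa\ge1$, then $|X_K|\le|X_{\kappa-1}|+w_{\kappa-1}\le3w_{\kappa-1}$. Hence

$$
\eta_{\kappa-1}X_\kappa^2\le4\eta_{\kappa-1}X_K^2\le12c_0\psi(X_K).
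$$

Together with (5), this gives $\mathbb E\sum_k\eta_k\Delta_k^2\le26c_0\,\mathbb E\psi(X_K)=\frac14\mathbb E\psi(X_K)$. $\Box$

*Proof of Theorem 1.* We first allow any finite depth and any kernels $Q_t$. Fix $t$ and $y_t$, and put $u_k=U_{k,t}-U_{k,t-1}$. By (3),

$$
u_k(\xi)=-\frac1{\eta_k}\ln\int e^{-\eta_ku_{k+1}(\zeta)}P_{k,t}(\xi,d\zeta).
$$

Let $I_k(\xi)=[\ell_t(\xi)-8r_k,\ \ell_t(\xi)+8r_k]$. Since $\ell_t$ is 2-Lipschitz, $u_K(\xi)\in I_K(\xi)$, and $I_{k+1}(\zeta)\subseteq I_k(\xi)$ for $\zeta\in B(\xi,2r_k)$. By backward induction, $u_k(\xi)\in I_k(\xi)$ for all $k$.

Thus Lemma 3 applies to $X_k=u_k(\Theta_k)$. Here $X_K=\mathbb E[\ell_t(\Theta)\mid\Theta_K]$. With $z=\mathbb EX_K$, Lemma 2, Jensen's inequality and Lemma 3 give

$$
\mathrm{CRPS}(F_t,y_t)\le\mathbb EX_K-\tfrac14\mathbb E\psi(X_K-z)\le X_0=u_0(\theta_0).
$$

At infinite depth the inclusions $u_k(\xi)\in I_k(\xi)$ persist, and $X_k\to\ell_t(\Theta)$ uniformly. Applying Lemma 3 to initial segments and passing to the limit gives the same bound on $\mathrm{CRPS}(F_t,y_t)$. Summing over $t$, at any depth,

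$$
H_T\le U_{0,T}(\theta_0).\tag{6}
$$

Now fix $\theta$ and write $h_k=h(\theta,r_k)$, so that $h_k=0$ for $k\le0$. Let $S_k$ be the supremum of $U_{k,T}$ over $B(\theta,r_k)$. For $\xi$ in this ball,

$$
B(\theta,r_{k+1})\subseteq B(\xi,2r_k)\subseteq B(\theta,r_{k-2}).
$$

Restricting the integral in (3) to the smallest of these balls yields

$$
S_k\le S_{k+1}+\frac{h_{k+1}-h_{k-2}}{\eta_k}.
$$

Let $n=n(\tau)$ be the least integer $n\ge0$ with $r_n<4\tau$. If $n\ge1$, then $r_{n+1}\ge\tau$. Since $h(\theta,\cdot)$ is non-increasing,

$$
\sum_{k<n}(h_{k+1}-h_{k-2})\le3h(\theta,\tau),\qquad\sum_{k<n}r_kh_{k+1}\le4\int_\tau^Dh(\theta,\varepsilon)\,d\varepsilon .
$$

Combining these bounds with (6), we obtain, for any depth at least $n$,

$$
H_T\le S_n+C\left(\sigma h(\theta,\tau)+m\int_\tau^Dh(\theta,\varepsilon)\,d\varepsilon\right).\tag{7}
$$

Finally, $U_{n,T}(\xi)\le L_T(\xi)+8r_nT$. Therefore $S_n\le L_T(\theta)+10r_nT\le L_T(\theta)+40\tau T$. The second assertion follows by letting $\tau\to0$. $\Box$

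## 4 Minimax regret

**Theorem 2.** *For every $(E,d)$, $m$, $\sigma$ and $T\ge1$, the quantity (1) satisfies*

$$
c\,\Gamma_T\le R_T\le Cm\,\Gamma_T .
$$

For $m=1$ this determines the minimax regret up to universal factors, for all spreads from point forecasts to unrestricted distributions.

### 4.1 Proof of the upper bound

Fix $\mu$ and $\tau$, and write $\varphi(x)=\min(T,\sqrt{Tx})$. We run Algorithm 1 with depth $K=n(\tau)$ and obtain its final kernels by ordinary chaining.

Choose $K'\ge K$ with $r_{K'}\le\tau/T$, and let $Q_{K',t}(\xi,\cdot)$ be the unit mass at $\xi$. For $k=K'-1,\dots,K$ and each $\xi$, run the rule of Lemma 1 with prior $\pi_k(\xi,\cdot)$, where action $\zeta$ has loss $\int\ell_t\,dQ_{k+1,t}(\zeta,\cdot)$. Define $Q_{k,t}(\xi,\cdot)$ as the resulting mixture of the measures $Q_{k+1,t}(\zeta,\cdot)$.

By induction, all measures in this mixture are supported on $B(\xi,4r_k)$. So Lemma 1 applies with $w=16r_k$. Put $Q_t=Q_{K,t}$.

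Fix $\theta$. For $k\ge K$, let $S_k$ be the supremum of $\sum_t\int\ell_t\,dQ_{k,t}(\xi,\cdot)$ over $\xi\in B(\theta,r_k)$. For $k=K$ this agrees with the earlier definition. Lemma 1 with $B=B(\theta,r_{k+1})$ gives

$$
S_k\le S_{k+1}+Cr_k\big(\sqrt T+\varphi(h_{k+1})\big).
$$

Also $S_{K'}\le L_T(\theta)+2\tau$. Since $r_K<4\tau$ and $h(\theta,\cdot)$ is non-increasing, summation gives

$$
S_K\le L_T(\theta)+C\tau\sqrt T+C\int_0^\tau\varphi(h(\theta,\varepsilon))\,d\varepsilon .
$$

In view of (7), it remains to absorb $\tau\sqrt T$. Of two points at distance $D$, one satisfies $h(\cdot,\varepsilon)\ge\ln2$ for all $\varepsilon<D/2$. So the supremum in (1) is at least $\frac\tau2\sqrt{T\ln2}$. $\Box$

### 4.2 Proof of the lower bound

Every $(1,\sigma)$-sharp forecast is $(m,\sigma)$-sharp, so we may take $m=1$. We also take $a=0$ and write $R=R_T$. We will construct $\mu$ and $\tau$ for which the supremum in (1) is at most $CR$.

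A *splitting tree* is a finite rooted tree whose vertices are nonempty subsets of $E$, in which each inner vertex has two children, both contained in it. The *gap* of an inner vertex is the infimum of the distances between points of its two children. Below, $\omega_1,\dots,\omega_T$ are independent uniform signs.

**Lemma 4.**

*(a) Suppose that on every branch of a splitting tree the first $T$ gaps (all gaps, if there are fewer) sum to at least $v$. Then $v\le4R$.*

*(b) If $f_1,\dots,f_T:E\to[-q,q]$ are 1-Lipschitz and $0<q\le\sigma/2$, then*

$$
\mathbb E\sup_\theta\sum_t\omega_tf_t(\theta)\le R+Tq^2/\sigma .
$$

*Proof.* (a) At a vertex with children $A_0,A_1$ and gap $\Delta$, let expert $\theta$ predict the point $\min(\Delta,d(\theta,A_0))$. Nature draws a fair bit $j$, announces $y=j\Delta$ and moves to $A_j$. Every forecast has expected loss at least $\Delta/4$, while the experts in $A_j$ lose nothing. After a leaf is reached, all experts' predictions and all outcomes equal $0$. The expected regret is at least $v/4$.

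(b) Let expert $\theta$ put mass $\frac12+f_t(\theta)/\sigma$ at $\sigma$ and the rest at $0$, and let $y_t=\sigma(1+\omega_t)/2$. These forecasts are admissible, and

$$
\ell_t(\theta)=\frac\sigma4-\omega_tf_t(\theta)+\frac{f_t(\theta)^2}\sigma .
$$

The learner's expected loss is at least $\sigma/4$ per step, which proves the claim. $\Box$

Put $\beta(n)=\min(T,\lfloor\log_2n\rfloor)$. For every $n$ there are vectors $e_1,\dots,e_n\in\{-1,0,1\}^T$ with

$$
\mathbb E\max_{i\le n}\sum_t\omega_te_{i,t}\ge\tfrac12\sqrt{T\beta(n)}.\tag{8}
$$

This is trivial for $n=1$. Otherwise, take $\beta=\beta(n)$ disjoint blocks of length $\lfloor T/\beta\rfloor$ and include all $2^\beta$ sign patterns constant on the blocks. By Khintchine's inequality the left side is at least $\beta\sqrt{\lfloor T/\beta\rfloor/2}\ge\frac12\sqrt{T\beta}$.

The next lemma is a form of Talagrand's greedy partition, with labels as in van Handel (2016). It is proved in Section A.2.

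**Lemma 5.** *Let $A=B(\xi,s_0)$ and $s_k=8^{-k}s_0$. Let $M$ be a finite nonnegative function on the nonempty subsets of $A$, monotone under inclusion, and let $g_k(n)\ge0$ for $k,n\ge1$. Suppose that*

$$
M\Big(\bigcup_{i\le n}B_i\Big)\ge g_k(n)+\min_{i\le n}M(B_i)\tag{9}
$$

*whenever $\zeta_1,\dots,\zeta_n$ are more than $s_k$ apart and $\emptyset\ne B_i\subseteq A\cap B(\zeta_i,s_{k+1})$. Then there are a probability measure $\nu$ on $A$ and positive integers $i_k(\theta)$ such that, for all $\theta\in A$ and $k\ge0$,*

$$
\sum_{j\ge1}g_j(i_j(\theta))\le2M(A)+s_0,\qquad-\ln\nu(B(\theta,s_k))\le1+2\sum_{j=1}^k\big(1+\ln i_j(\theta)\big).
$$

Note that the sets $B_i$ in (9) are at least $\frac34s_k$ apart. We also use the fact that a real 1-Lipschitz function on a subset of $E$ extends to a 1-Lipschitz function on $E$.

**Step 1: the choice of $\tau$.** Lemma 4(a) gives $D\le4R$. Put

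$$
\tau_0=\max\Big(16R/T,\ 4\sqrt{R\sigma/T}\Big).
$$

Let $J\ge0$ be the least integer with $8^{-J}D<8\tau_0$, and put $\tau=8^{-J}D$. Then $\tau<8\tau_0$, and $\tau\ge\tau_0$ if $J\ge1$.

We claim that all 1-Lipschitz $f_1,\dots,f_T:E\to[-\tau,\tau]$ satisfy

$$
\mathbb E\sup_\theta\sum_t\omega_tf_t(\theta)\le128R.\tag{10}
$$

If $\tau_0=16R/T$, the left side is at most $\tau T\le128R$. Otherwise $\tau_0<\sigma$ and $T\tau_0^2/\sigma=16R$. Then Lemma 4(b), applied to $f_t/16$ with $q=\tau_0/2$, bounds the left side by $80R$.

Let $\xi_1,\dots,\xi_N$ be a largest set of points at mutual distances at least $\tau$. Then $N\ge2$, and the balls $B(\xi_i,\tau)$ cover $E$. Take $f_t(\xi_i)=\frac\tau2e_{i,t}$, extended to $E$ and truncated at $\pm\tau$. From (8) and (10),

$$
\tau\sqrt T\le\tau\sqrt{T\beta(N)}\le512R.\tag{11}
$$

Suppose $J\ge1$. Repeatedly halving $2^{\beta(N)}$ of these points gives a splitting tree, so $\beta(N)\le4R/\tau\le T/4$. Hence $\beta(N)=\lfloor\log_2N\rfloor$. Since $\tau^2T\ge16R\sigma$, inequality (11) implies

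$$
\sigma\ln N\le CR\qquad(J\ge1).\tag{12}
$$

**Step 2: scales above $\tau$.** Suppose $J\ge1$. Call the least total gap along a branch the value of a splitting tree. Let $M(A')$ be the supremum of the values of trees whose root is contained in $A'$ and whose gaps are all at least $\tau/2$.

Any $T$ such gaps sum to at least $8R$. By Lemma 4(a), $\min(M(E),8R)\le4R$, so $M(E)\le4R$.

Apply Lemma 5 to $A=E$ and $s_0=D$. For $k\le J$, condition (9) holds with $g_k(n)=\frac12s_k\lfloor\log_2n\rfloor$. To see this, halve a collection of $2^{\lfloor\log_2n\rfloor}$ of the sets $B_i$ until one remains, and then attach a nearly optimal tree for that set. For $k>J$, take $g_k=0$.

We obtain a measure $\nu_0$ such that, for every $\theta$,

$$
\int_\tau^D-\ln\nu_0(B(\theta,\varepsilon))\,d\varepsilon\le\sum_{k=1}^Js_{k-1}\Big(1+2\sum_{j\le k}(1+\ln i_j)\Big)\le C\sum_{j=1}^Js_j(1+\ln i_j)\le CR.\tag{13}
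$$

If $J=0$, the integral vanishes and $\nu_0$ can be arbitrary.

**Step 3: scales below $\tau$.** Fix a ball $A=B(\xi_l,\tau)$ and take $s_0=\tau$. For nonempty $A'\subseteq A$, now define

$$
M(A')=\sup_{f_1,\dots,f_T}\ \mathbb E\sup_{\theta\in A'}\sum_t\omega_tf_t(\theta),
$$

where the $f_t$ are 1-Lipschitz on $E$. Adding a constant to $f_t$ does not change the expectation. Subtracting $f_t(\xi_l)$ and truncating at $\pm\tau$, we get $M(A)\le128R$ from (10).

We check (9) with $g_k(n)=\frac18s_k\sqrt{T\beta(n)}$. For each $B_i$, choose nearly optimal functions $f_t^i$ with $f_t^i(\zeta_i)=0$. Then $|f_t^i|\le s_k/8$ on $B_i$. Take a second independent sequence of signs $\omega'_t$ and define

$$
f_t=f_t^i+\tfrac14s_k\,\omega_t'\,e_{i,t}\quad\text{on }B_i .
$$

Values on different sets differ by at most $\frac34s_k$. So $f_t$ is 1-Lipschitz on their union and extends to $E$.

Select the index $i$ maximizing $\sum_t\omega_t\omega_t'e_{i,t}$. This index is independent of $(\omega_t)$, because the sequence $(\omega_t\omega_t')$ is. By (8), the expected supremum of $\sum_t\omega_tf_t$ over the selected set is at least $g_k(n)+\min_iM(B_i)$, up to an arbitrarily small error. Some fixed value of $(\omega'_t)$ achieves this bound, which proves (9).

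Lemma 5 now gives a measure $\nu_l$ on $B(\xi_l,\tau)$, with labels satisfying

$$
\sum_{j\ge1}s_j\sqrt{T\beta(i_j(\theta))}\le CR.\tag{14}
$$

**Step 4: the initial weights.** Put

$$
\mu=\frac12\nu_0+\frac1{2N}\sum_{l=1}^N\nu_l .
$$

Every $\theta$ lies in some ball $B(\xi_l,\tau)$. With the radii and labels of Step 3,

$$
h(\theta,s_k)\le\ln(2N)+1+2\sum_{j\le k}(1+\ln i_j).\tag{15}
$$

In particular, $\mu$ has full support.

The first term of (1) is zero if $J=0$. Otherwise it is at most $CR$, by (12) and (15) with $k=0$. The second term is at most $CR+D\ln2\le CR$, by (13).

For the third term, note that $\varphi$ is non-decreasing and subadditive, and that $\varphi(1+\ln n)\le C\big(\sqrt T+\sqrt{T\beta(n)}\big)$. By (15), (11) and (14), this term is at most

$$
\sum_{k\ge1}s_{k-1}\,\varphi(h(\theta,s_k))\le C\Big(\tau\sqrt{T\beta(N)}+\sum_{j\ge1}s_j\sqrt{T\beta(i_j)}\Big)\le CR .
$$

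Thus $\Gamma_T\le CR$, and Theorem 2 is proved. $\Box$

### 4.3 Time-independent bounds and examples

Talagrand's functional $\gamma_1$, in its majorizing-measure form, is

$$
\gamma_1(E)=\inf_\mu\sup_\theta\int_0^D\ln\frac1{\mu(B(\theta,\varepsilon))}\,d\varepsilon .
$$

**Corollary 1.** *If $\sigma=0$, then $c\,\gamma_1(E)\le\sup_TR_T\le Cm\,\gamma_1(E)$. If $\sigma>0$, then $\sup_TR_T$ is finite if and only if $E$ is finite.*

*Proof.* The upper bounds follow from Theorem 1 as $\tau\to0$. Conversely, let $R^*=\sup_TR_T<\infty$. The pairs $(\mu_T,\tau_T)$ constructed in Section 4.2 satisfy $\tau_T\to0$.

Let $\mu$ be a weak limit of a subsequence of $\mu_T$. Along this subsequence, $\mu(B)\ge\limsup\mu_T(B)$ for every closed ball $B$. Fatou's lemma gives $\gamma_1(E)\le CR^*$.

If $\sigma>0$, every ball of radius $\tau_T$ has $\mu_T$-mass at least $e^{-CR^*/\sigma}$. Hence $E$ has at most $e^{CR^*/\sigma}$ points. $\Box$

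**Corollary 2.** *For point forecasts, $R_T$ is within a universal factor of the minimax loss in the game where some expert is promised to predict every outcome exactly.*

*Proof.* For $\sigma=0$, Section 4.2 uses only the strategies of Lemma 4(a), and these keep the promise. So the restricted game has value at least $c\,\Gamma_T\ge cR_T$. Its value is clearly at most $R_T$. $\Box$

**Finite-dimensional pools.** Let $E$ be the unit ball of an $n$-dimensional normed space. Uniform weights give $h(\theta,\varepsilon)\le n\ln(2/\varepsilon)$. Theorem 1 with $\tau=1/T$ bounds the regret by

$$
Cn\,(m+\sigma\ln 2T).
$$

The logarithm is multiplied by the spread of the experts' forecasts, and it disappears for ensembles.

**Nonparametric pools.** Let $b-a=1$, and let $E$ have metric entropy of order $\varepsilon^{-p}$, where $0<p<2$ and $p\ne1$. A mixture of uniform measures on nets has $h=O(\varepsilon^{-p})$. By packing, no weights give a smaller order for all $\theta$. Substitution in (1) yields

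$$
R_T\asymp\max\big(1,T^{1-1/p}\big)+\sigma^{\frac{2-p}{2+p}}\,T^{\frac p{2+p}},
$$

with constants depending only on $E$ and $m$. For fixed $\sigma>0$ the exponent is the one known for square loss (Rakhlin and Sridharan, 2014).

A Hölder ball of regression functions of smoothness $\alpha$ on $[0,1]^n$ has $p=n/\alpha$ in the uniform metric. For $\alpha>n$, the regret against this entire infinite-dimensional class of point predictors is therefore bounded on all sequences.

## 5 Linear experts

Theorem 2 allows arbitrary Lipschitz dependence of the forecasts on the expert. Linear dependence permits a smaller bound and a simpler algorithm.

Let $E\subset\mathbb R^n$ be compact and convex. At step $t$, Nature reveals a signal $x_t$ of Euclidean norm at most 1, and expert $\theta$ predicts the point $\langle\theta,x_t\rangle\in[a,b]$. Thus $L_t(\theta)=\sum_{s\le t}|\langle\theta,x_s\rangle-y_s|$. Let $g$ be a standard Gaussian vector and $\omega$ an independent uniform sign.

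**Algorithm 2**

---

**FOR** $t=1,2,\dots$

1. Receive $x_t$.
2. Output the distribution function $F_t$ of $\langle\hat\theta,x_t\rangle$, where $\hat\theta$ minimizes $L_{t-1}(\theta)-\langle3g+\omega x_t,\theta\rangle$ over $E$.
3. Receive $y_t$.

**ENDFOR**

---

Drawing one sample from $F_t$ requires solving one convex program. Perturbed leaders are classical (Hannan, 1957; Kalai and Vempala, 2005), and the potential below is of the kind used by Abernethy et al. (2014) and Sellke (2020). Here the size of the perturbation does not grow with the horizon.

**Theorem 3.** *For all $T$, Algorithm 2 satisfies*

$$
H_T-\min_{\theta\in E}L_T(\theta)\le3\,\mathbb E\max_{\theta\in E}\langle g,\theta\rangle .
$$

*For the Euclidean unit ball, $[a,b]=[-1,1]$ and $T\ge n$, the minimax regret of this game lies between $\frac12\sqrt n$ and $3\sqrt n$.*

*Proof.* Put $\Phi_t=\mathbb E\min_\theta\big(L_t(\theta)-3\langle g,\theta\rangle\big)$. Then $\Phi_0=-3\,\mathbb E\max_\theta\langle g,\theta\rangle$ and $\Phi_T\le\min_\theta L_T(\theta)$. It suffices to prove

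$$
\mathrm{CRPS}(F_t,y_t)\le\Phi_t-\Phi_{t-1}.\tag{16}
$$

Write $x=x_t$ and $y=y_t$. The case $x=0$ is immediate. Otherwise $3g=v+Zx$, where $v$ is orthogonal to $x$ and $Z$ is an independent centered normal variable of variance $s^2\ge9$. Since CRPS is convex in the forecast, it is enough to prove (16) conditionally on $v$.

Let $I=[u_0,u_1]$ be the range of $\langle\theta,x\rangle$ on $E$. Define the continuous convex function

$$
G(u)=\min\{L_{t-1}(\theta)-\langle v,\theta\rangle:\ \theta\in E,\ \langle\theta,x\rangle=u\},\qquad u\in I.
$$

For almost every $u$, put

$$
p_0(u)=\Pr(Z<G'(u)-1),\qquad p_1(u)=\Pr(Z>G'(u)+1).
$$

The predicted point minimizes $G(u)-(Z+\omega)u$. So the conditional forecast on $I$ is, almost everywhere,

$$
F(u)=\Pr(Z+\omega\le G'(u))=\tfrac12\big(1+p_0(u)-p_1(u)\big).
$$

The minimum of a continuous convex function $f$ on $I$ equals $f(u_0)+\int_I\min(0,f')$. Apply this to $G(u)-Zu$, with and without the extra term $|u-y|$. For $q=G'(u)-Z$,

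$$
\min(0,q+1)-\min(0,q)\ge1_{q<-1},\qquad\min(0,q-1)-\min(0,q)\ge1_{q>1}-1 .
$$

Also, $|u_0-y|$ minus the length of $I\cap\{u<y\}$ equals $\mathrm{dist}(y,I)$. Hence the conditional increment of the potential is at least

$$
\mathrm{dist}(y,I)+\int_{I\cap\{u<y\}}p_0\,du+\int_{I\cap\{u>y\}}p_1\,du .
$$

The score $\mathrm{CRPS}(F,y)$ is the same expression with $F^2$ and $(1-F)^2$ in place of $p_0$ and $p_1$. By the formula for $F$, both $F^2\le p_0$ and $(1-F)^2\le p_1$ follow from

$$
\sqrt{p_0}+\sqrt{p_1}\ge1.\tag{17}
$$

To prove (17), assume by symmetry that $p_1\le p_0$. We may also assume $p_1\le\frac14$, since otherwise (17) is clear. The numbers $p_1$ and $1-p_0$ are the probabilities of the same half-line under the laws of $Z$ and $Z+2$. The $\chi^2$-divergence between these laws is $e^{4/s^2}-1<1$. The Cauchy–Schwarz inequality gives $1-p_0-p_1\le\sqrt{p_1}$. Hence

$$
p_0\ge1-p_1-\sqrt{p_1}\ge(1-\sqrt{p_1})^2 .
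$$

This proves (17) and (16).

For the unit ball, $\mathbb E\|g\|\le\sqrt n$. For the lower bound, let $x_1,\dots,x_n$ be the coordinate vectors and let $y_t=\omega_t/\sqrt n$. Afterwards use zero signals and outcomes. Some expert has zero loss, while the learner's expected loss is at least $1/(2\sqrt n)$ at each of the first $n$ steps. $\Box$

## 6 Conclusion

We have determined the minimax CRPS regret for compact metric pools of experts, up to universal factors, as a function of the pool, the horizon and the spread of the forecasts. Up to these factors, the best initial weights are majorizing measures. For point and ensemble forecasts, the time-independent bound $\frac{b-a}2\ln N$ extends to a bound of order $\gamma_1(E)$, and no such bound exists when $\gamma_1(E)$ is infinite.

The constants have not been optimized, and for ensembles the bounds of Theorem 2 differ by the factor $m$. Algorithm 1 requires nested integrals and is not claimed to be efficient in general. Theorem 3 shows that additional structure in the experts can reduce both the regret and the computation.

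## Appendix A Auxiliary results

### A.1 Proof of Lemma 1

Put $h=-\ln\pi(B)$. By Hoeffding's lemma, exponential weights with prior $\pi$ and rate $\eta$ have excess loss at most $h/\eta+\eta w^2T/8$ (Cesa-Bianchi and Lugosi, 2006, Chapter 2).

Run copies with rates $2^j/(w\sqrt T)$, $j\ge0$. Combine them by exponential weights with prior $2^{-j-1}$ and rate $1/(w\sqrt T)$. For every $j$, the total excess loss is at most

$$
w\sqrt T\,\Big(2^{-j}h+2^{j-3}+(j+1)\ln2+\tfrac18\Big).
$$

Choose $j$ with $2^j\le\sqrt{1+h}<2^{j+1}$. This gives $Cw\sqrt{T(1+h)}$. The bound $wT$ holds for any weights. $\Box$

### A.2 Proof of Lemma 5

We construct nested partitions of $A$ into cells. A cell of level $k$ contains its center and lies within distance $s_k$ of it. The only cell of level 0 is $A$, with center $\xi$.

To split a cell $V$ of level $k-1$, start with $V_1=V$. While $V_i\ne\emptyset$, choose $\zeta_i\in V_i$ such that $B_i=V_i\cap B(\zeta_i,s_{k+1})$ satisfies

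$$
M(B_i)\ge\sup_{\zeta\in V_i}M\big(V_i\cap B(\zeta,s_{k+1})\big)-s_k .
$$

Declare $V_i\cap B(\zeta_i,s_k)$ a cell of level $k$, with center $\zeta_i$ and label $i$. Remove it from $V_i$ to obtain $V_{i+1}$. The centers are more than $s_k$ apart, so the process stops by compactness.

Let $V''$ be a cell of level $k+1$ inside the cell with label $i$. Both $V''$ and its center lie in $V_j$ for every $j\le i$. Therefore $M(B_j)\ge M(V'')-s_k$ for these $j$, and (9) gives

$$
M(V)\ge g_k(i)+M(V'')-s_k .
$$

Let $i_k(\theta)$ be the label of the cell of level $k$ containing $\theta$. Sum the last inequality along these cells. The terms telescope with a lag of two, giving $\sum_kg_k(i_k(\theta))\le2M(A)+s_0$.

Finally, consider a cell of level $k\ge0$ reached through labels $i_1,\dots,i_k$. Give its center the mass

$$
2^{-k-1}\prod_{j=1}^k\frac1{i_j(i_j+1)} .
$$

These masses sum to at most 1. Place the remainder at $\xi$ and call the result $\nu$. The ball $B(\theta,s_k)$ contains the center of the cell of level $k$ containing $\theta$. Since $i(i+1)\le2i^2$, the second inequality follows. $\Box$

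## References

Abernethy, J., Lee, C., Sinha, A., Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.

Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A., Velegkas, G. (2023). Optimal learners for realizable regression: PAC learning and online learning. *NeurIPS*.

Block, A., Dagan, Y., Rakhlin, A. (2021). Majorizing measures, sequential complexities, and online learning. *COLT*.

Cesa-Bianchi, N., Gaillard, P., Gentile, C., Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

Cesa-Bianchi, N., Lugosi, G. (1999). On prediction of individual sequences. *Annals of Statistics* 27.

Cesa-Bianchi, N., Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Dhanuka, S., et al. (2026). AdaWeather: adaptively mixing probabilistic weather forecasts with logarithmic regret. arXiv:2606.02663.

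Doron-Arad, I., Mehalel, I., Mossel, E. (2026). Online realizable regression and applications for ReLU networks. Preprint.

Dzhamtyrova, R., Kalnishkan, Y. (2019). Competitive online regression under continuous ranked probability score. *COPA*, PMLR 105, 178–195.

Gaillard, P., Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.

van Handel, R. (2016). *Probability in High Dimension*. Lecture notes, Princeton University.

Hannan, J. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* III.

Kalai, A., Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71.

Korotin, A., V'yugin, V., Burnaev, E. (2021). Mixability of integral losses: a key to efficient online aggregation of functional and probabilistic forecasts. *Pattern Recognition* 120.

Martin, M., Mertikopoulos, P., Rahier, T., Zenati, H. (2022). Nested bandits. *ICML*.

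Matheson, J., Winkler, R. (1976). Scoring rules for continuous probability distributions. *Management Science* 22.

Neu, G., Zhivotovskiy, N. (2020). Fast rates for online prediction with abstention. *COLT*.

Rakhlin, A., Sridharan, K. (2014). Online non-parametric regression. *COLT*.

Sellke, M. (2020). Chasing convex bodies optimally. *SODA*.

Talagrand, M. (1996). Majorizing measures: the generic chaining. *Annals of Probability* 24.

Vovk, V. (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences* 56.

V'yugin, V., Trunov, V. (2021). Online aggregation of probability forecasts with confidence. arXiv:2109.14309.
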